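# Finite State Universal Predictors with Minimal Circles of Bounded Order: The Gap Bound Is Tight for Two Letters but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies deterministic finite state machines that predict individual sequences under the self-information loss and compete with the constant predictors. Ingber and Feder bounded the redundancy of a binary machine from below, whatever its size, by the gaps between the empirical probabilities of its minimal circles. We ask how far this bound can be improved. A machine has *order* at most $k$ if, in each minimal circle, the rarest letter that appears does so at most $k$ times. The number of states is unrestricted. For two letters we show that the gap bound is the exact infimum of the redundancy for every $k$, and give it in closed form. It is $\Theta(k^{-2})$. For a fixed alphabet of three or more letters, the analogous bound is still $O(k^{-2})$, but we prove that the infimum is $\Omega(1/(k\log k))$ and $O(1/k)$.

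## I. Introduction

The worst-case redundancy of a finite state machine (FSM) predictor is determined by its minimal circles. Ingber and Feder [6] showed that a gap between the empirical probabilities of these circles forces a redundancy that no number of states can remove. They proposed to treat these probabilities as the points of a quantizer, to refine it by fractions with small denominators, and to "sew" the corresponding circles into one machine. They left the sewing open.

We examine whether a good quantizer suffices for a good machine, when the sewing may create no minimal circles beyond the prescribed kinds. For two letters it does, under a mild spacing condition that the quantizers proposed in [6] satisfy. For three letters it does not: circles of order at most $k$ form a quantizer of radius $O(k^{-2})$, yet every machine made of them has redundancy $\Omega(1/(k\log k))$. This lower bound is our main result, and it is tight up to the logarithm.

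All the results are infima over machines of arbitrary finite size. We make no attempt to keep the number of states small.

## II. Definitions and previous work

### A. Basic definitions

The alphabet has $m$ letters. Entropy $H$, divergence $D$ and $\log$ are in bits. A word $w$ has length $|w|$ and empirical distribution $\tau_w$. The best constant predictor gives it probability
$$\hat P(w)=2^{-|w|H(\tau_w)}.$$

A *sequential predictor* $Q$ assigns a strictly positive distribution to the next letter after every history. A *window* $(h,w)$ of a sequence is an occurrence of a nonempty word $w$ immediately after the prefix $h$. Its regret is
$$\operatorname{reg}_Q(w|h)=\log\frac{\hat P(w)}{Q(w|h)}.$$

An *FSM predictor* $u$ is a sequential predictor whose prediction depends only on the state of a deterministic finite automaton. All states are assumed reachable. Its redundancy is
$$R(u)=\limsup_{n\to\infty}\ \max_{|x|=n}\frac1n\log\frac{\hat P(x)}{u(x)}.$$

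A *minimal circle* is a closed path of transitions that repeats no state. If it reads $w$, and the machine's probabilities along it have product $p$, its redundancy is $|w|^{-1}\log(\hat P(w)/p)$.

*Definition 1:* Let $W$ be a set of nonempty words that contains the single letters and is closed under cyclic shifts. Then $\rho(W)$ is the infimum of $R(u)$ over the FSM predictors whose minimal circles all read words of $W$. The *radius* of $W$ is
$$\kappa(W)=\sup_\theta\ \inf_{w\in W}D(\tau_w\|\theta),$$
where $\theta$ ranges over the distributions on the alphabet.

*Definition 2:* The *order* of a word is its smallest nonzero letter count. The order of a machine is the largest order of a word read by one of its minimal circles. When $W$ consists of all words of order at most $k$, we write $\rho_m(k)$ and $\kappa_m(k)$.

The counters analyzed in [6] have order 1, since their circles read $0$, $1$, $10^j$ or $01^j$. Circles of bounded order may be arbitrarily long.

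### B. Known results - bounds in terms of the number of states

Rajwan and Feder [9] observed that **$R(u)$ equals the largest redundancy of a minimal circle of $u$**. The argument works over any alphabet. A run splits into minimal circles and a bounded number of leftover transitions, and $\hat P$ of the input is at most the product of $\hat P$ over the pieces. Conversely, a circle can be repeated forever.

For binary machines with $K$ states, Meron and Feder [8] proved an upper bound $O(K^{-2/3})$ and a lower bound $\Omega(K^{-4/5})$ on the optimal redundancy. The lower bound was refined in [5]. Dar and Feder [1] treated real-valued sequences under square loss. General bounds in terms of $K$ vanish as $K$ grows, so they do not bound $\rho_m(k)$ from below.

### C. Known results - bounds for any number of states

For $0\le r<s\le1$, let $\mu(r,s)$ be the point of $(r,s)$ at which the binary divergences $D(r\|\mu)$ and $D(s\|\mu)$ agree. Let $G(r,s)$ be their common value. The *gap bound* [6, Theorem 4] states that if $r<s$ are consecutive empirical probabilities of minimal circles of a binary machine, then its redundancy is at least $G(r,s)$. Its analogue for any alphabet is
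$$\rho(W)\ge\kappa(W).\tag{1}$$

In [6] the gap bound is proved tight for the saturated counter, where it equals $\log\frac54$. For semi-counters it gives $\log\frac{1753}{1728}$, and also $\log\left(1+q^q/(q+1)^{q+1}\right)$ when the transitions have length at most $q$. The evidence there that these last two bounds can be approached is numerical. We know of no earlier lower bound on $\rho(W)$ beyond the gap argument.

In the other direction, restarting Shtarkov's code [10] every $k$ letters gives $\rho_m(k)=O(k^{-1}\log k)$ for fixed $m$.

## III. FSM predictors with restricted minimal circles

We first replace (1) by an identity. We then treat two letters, and finally larger alphabets.

### A. From circles to windows

The following lemma turns a predictor with one good window in every sequence into a machine. The device of erasing a cycle as soon as it closes is familiar from mean payoff games [2].

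*Lemma 1:* Let $Q$ be a sequential predictor. Call a window $(h,w)$ *cheap* if $w\in W$ and $\operatorname{reg}_Q(w|h)\le R|w|$. If, for some $N$, every word of length $N$ contains a cheap window, then $\rho(W)\le R$.

*Proof:* The states are the finitely many words with no cheap window, and the initial state is the empty word. State $x$ predicts $Q(\cdot|x)$. On letter $a$ the machine moves to $xa$ if that is a state. Otherwise $xa=hw$ for a cheap window $(h,w)$. We fix one such window, and the machine *erases* $w$ and moves to $h$.

Follow a minimal circle from a shortest state $h$ on it. The machine appends letters until its first erasure. The erasure leads to a prefix of the current state of length at least $|h|$, hence to a state already visited. By minimality this state is $h$. The circle therefore reads a word $w$ with $(h,w)$ cheap, and gives it probability $Q(w|h)$. Its redundancy is at most $R$. ■

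*Definition 3:* An *$R$-witness* for $W$ is a probability measure $P$ on infinite sequences whose prefix probabilities satisfy
$$P(hw)\le 2^{-R|w|}\,\hat P(w)\,P(h)\qquad\text{for all words }h\text{ and all }w\in W.\tag{2}$$

Thus a witness has regret at least $R$ per letter in *every* admissible window of *every* sequence in its support.

*Theorem 1:* $\rho(W)$ is the supremum of the numbers $R$ for which $W$ has an $R$-witness.

*Proof:* Let $P$ be an $R$-witness, and take a machine whose minimal circles read words of $W$. We use the threshold sequence of [8], with a threshold that depends on the past. After history $x$, feed the machine a letter $a$ with $P(a|x)>0$ to which it assigns probability at most $P(a|x)$. Such a letter exists because both distributions sum to one. The first repetition of a state closes a minimal circle on some window $(h,w)$. The machine gives $w$ probability at most $P(w|h)$, so by (2) the circle has redundancy at least $R$.

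Now suppose that no $R$-witness exists. We show that $\rho(W)\le R$. Fix $N$. A *position* is a list $\pi=(x_1,q_1,\dots,x_n,q_n)$ with $n\le N$, letters $x_i$ and numbers $q_i\in[0,1]$. It is *clean* if
$$q_{i+1}\cdots q_j\le2^{-R(j-i)}\hat P(x_{i+1}^j)\qquad\text{whenever }x_{i+1}^j\in W.$$
A position of length $N$ is *safe* if it is clean. A shorter position $\pi$ is safe if, for every distribution $p$, some extension $(\pi,a,p(a))$ is safe. Backward induction shows that safe positions are clean. It also shows that, for fixed letters, the safe vectors $(q_i)$ form a closed set that is preserved by lowering coordinates.

Suppose the empty position is safe. At a safe $\pi$ of length less than $N$, let $t(a)$ be the largest $q$ for which $(\pi,a,q)$ is safe, or $0$ if there is none. Then $\sum_a t(a)\ge1$, since otherwise some distribution would exceed $t$ in every coordinate. Choose a distribution bounded above by $t$ as the next conditional law. Every letter of positive probability leads to a safe position. Continuing gives a law on words of length $N$ that satisfies (2) whenever $|hw|\le N$.

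If this happened for every $N$, a diagonal argument would produce an $R$-witness. Hence the empty position is unsafe for some $N$. At an unsafe position of length less than $N$, some distribution makes every extension unsafe. Under these distributions, each word of length $N$ has a window $(h,w)$ with $w\in W$ and regret strictly below $R|w|$. A small perturbation makes all probabilities positive and preserves these finitely many strict inequalities. Lemma 1 completes the proof. ■

Restricting Theorem 1 to i.i.d. witnesses gives exactly (1). The gap bound can therefore be improved precisely when memory helps the witness.

### B. Two letters

*Theorem 2:* Let $r_j=a_j/b_j$, $0\le j\le n$, be increasing fractions from $0/1$ to $1/1$ such that
$$r_{j+1}-r_j<\frac1{b_j}+\frac1{b_{j+1}}\qquad(0\le j<n).\tag{3}$$
Let $W$ consist of the binary words that have length $b_j$ and $a_j$ ones for some $j$. Then
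$$\rho(W)=\max_jG(r_j,r_{j+1}).$$

*Proof:* Denote the maximum by $G$, and put $\mu_j=\mu(r_j,r_{j+1})$. For a maximizing $j$, the Bernoulli$(\mu_j)$ law is a $G$-witness. This gives the lower bound.

For the upper bound we use a predictor that ignores the data. Its probability of a one pauses at $\mu_0$ for $b_0b_1$ steps, climbs to $\mu_1$ in increments of at most $\delta$, pauses there for $b_1b_2$ steps, and so on. Let $N$ be the time at which the pause at $\mu_{n-1}$ ends. For $0<j<n$, *stage $j$* consists of the pauses at $\mu_{j-1}$ and $\mu_j$ and the climb between them. Stage $0$ is the first pause and stage $n$ is the last.

By convexity, every prediction $p$ in stage $j$ satisfies $D(r_j\|p)\le G$. All predictions lie in a fixed compact subinterval of $(0,1)$. So, given $\varepsilon>0$, we can choose $\delta$ such that every window inside stage $j$ with length $b_j$ and $a_j$ ones has regret at most $(G+\varepsilon)b_j$.

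Suppose a word of length $N$ has no such window in any stage. Sliding a window by one place changes its number of ones by at most one. Hence the windows of length $b_j$ in stage $j$ either all have more than $a_j$ ones, or all have fewer. The first case holds in stage $0$ and the second in stage $n$. For some $j$, then, the first holds in stage $j$ and the second in stage $j+1$.

These two stages share a pause of length $b_jb_{j+1}$. Counting its ones in blocks of length $b_j$, and again in blocks of length $b_{j+1}$, gives
$$b_{j+1}(a_j+1)\le b_j(a_{j+1}-1),$$
contrary to (3). Lemma 1 now gives $\rho(W)\le G+\varepsilon$. ■

The quantizers proposed in [6] arise by inserting mediants. Their neighbors satisfy $r_{j+1}-r_j=1/(b_jb_{j+1})$, so (3) holds for all of them.

*Corollary 1:* For every $k\ge1$,
$$\rho_2(k)=\kappa_2(k)=\log\left(\beta_k+\frac1{4\beta_k}\right),\qquad \beta_k=\frac{4^kk^k(k+1)^{k+1}}{(2k+1)^{2k+1}}.$$
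In particular, $\rho_2(1)=\log\frac{1753}{1728}$, $\rho_2(2)\approx0.0073$, and $\rho_2(k)\sim1/(32k^2\ln2)$.

*Proof:* No word of order at most $k$ has empirical probability strictly between $\frac{k}{2k+1}$ and $\frac12$. Thus $\rho_2(k)\ge\kappa_2(k)\ge G_k$, where $G_k=G(\frac k{2k+1},\frac12)$.

For the converse, fix an integer $q\ge2$. List the numbers $a/(a+c)$, where $c/a$ runs over the reduced fractions in $[1,q]$ with $a\le k$. Add $0$, and reflect the list about $\frac12$. The corresponding words have order at most $k$.

Consecutive fractions $c/a>c'/a'$ are Farey neighbors of order $k$, so $ca'-c'a=1$ and $a+a'>k$. With $b=a+c$ and $b'=a'+c'$, we get $a'/b'-a/b=1/(bb')$. Hence (3) holds for these gaps, and it clearly holds for the end gaps.

We check that $G_k$ is the largest gap value. The identity $D(r\|x)\ln2=\int_r^x\frac{t-r}{t(1-t)}\,dt$ gives
$$\frac{(s-r)^2}{2}\le G(r,s)\ln2\le\frac{(s-r)^2}{8r(1-r)}\qquad(0<r<s\le\tfrac12).\tag{4}$$
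For the left inequality, $\mu$ is at distance at least $(s-r)/2$ from $r$ or from $s$. For the right one, $G(r,s)$ is at most the larger of the two divergences to the midpoint.

So $G_k\ln2\ge1/(8(2k+1)^2)$, whereas a gap with $0<a/b<a'/b'<\frac12$ has $G\ln2\le1/(8b'^2ac)$. For such a gap,
$$b'\sqrt{ac}\ge(2a'+1)a\ge2(a+a'-1)+1\ge2k+1,$$
so its value is at most $G_k$. The end gap has value
$$G\left(0,\tfrac1{q+1}\right)=\log\left(1+\frac{q^q}{(q+1)^{q+1}}\right),\tag{5}$$
which is below $G_k$ for large $q$. Theorem 2 gives $\rho_2(k)=G_k$.

To evaluate it, put $z=2^{-G_k}$. The equations defining $\mu$ are
$$\mu(1-\mu)=z^2/4,\qquad \mu^k(1-\mu)^{k+1}=4^{-k}\beta_kz^{2k+1}.$$
They give $1-\mu=z\beta_k$ and $\mu=z/(4\beta_k)$, and adding these yields the formula. The asymptotic form follows from $\ln(2\beta_k)\sim1/(4k)$. ■

*Corollary 2:* For every $q\ge1$, the infimum of the redundancy over binary machines whose minimal circles have length at most $q+1$ is given by (5).

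*Proof:* Apply Theorem 2 to the Farey fractions of order $n=q+1$. The end gap has $G\ln2\ge\ln(1+\frac1{en})\ge\frac1{4n}$. A gap with $0<a/b<a'/b'\le\frac12$ has $b\ge3$, $b'\ge2$ and $b+b'>n$. Hence $b'^2a(b-a)\ge2b'(b-1)\ge2n$, and (4) gives $G\ln2\le\frac1{16n}$. This proves the upper bound. The gap bound gives the lower bound. ■

### C. Three or more letters

Words of bounded order remain a good quantizer over any fixed alphabet.

*Lemma 2:* If $k^2\ge2m$, then $\kappa_m(k)\le(2m+1)/(k^2\ln2)$.

*Proof:* Given $\theta$, let $B=\{a:\theta(a)\ge k^{-2}\}$. Then $\theta(B)\ge1-m/k^2\ge\frac12$, so $-\ln\theta(B)\le2m/k^2$. Let $\nu$ be $\theta$ conditioned on $B$, let $\nu_*$ be its smallest value on $B$, and put $\lambda=k/\nu_*$.

Take a word with $n_a=\lceil\lambda\nu(a)\rceil$ copies of each $a\in B$. It has order $k$, length $n\ge\lambda$ and empirical distribution $\tau$. Divergence is bounded by the $\chi^2$ distance, and a variance is bounded by the second moment about any point. Taking that point to be $\lambda/n$,
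$$D(\tau\|\nu)\ln2\le\operatorname{Var}_\nu\frac\tau\nu\le\sum_{a\in B}\frac{(n_a-\lambda\nu(a))^2}{n^2\nu(a)}\le\frac{|B|\nu_*}{k^2}\le\frac1{k^2}.$$
Finally, $D(\tau\|\theta)=D(\tau\|\nu)-\log\theta(B)$. ■

For large $k$, no machine comes close to this radius.

*Theorem 3:* For all $m\ge3$ and $k\ge1$, every FSM predictor of order at most $k$, with any number of states, has redundancy at least
$$\frac{4\cdot10^{-7}}{k\,(7+\log k)}.\tag{6}$$

The witness moves by gradient steps along a closed curve of distributions. Three letters allow a closed curve with no turning point, so the input cannot drive the witness to a place where it stops reacting.

Lower bounds on regret that hold for every sequence were studied by Gofer and Mansour [3], who showed that fixed-rate regularized methods have nonnegative regret under linear losses. Guzmán, Mehta and Mortazavi [4] showed that linearized methods can have very negative regret under curved losses. We compensate for curvature by making part of the motion lag behind the input. The lag is the classical *play operator* of hysteresis theory [7], used at logarithmically many scales.

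*Proof:* The play operator of width $\sigma$ turns a real sequence $X_t$ into a sequence $Y_t$ with $|Y_t-X_t|\le\sigma$. The rule is that $Y_{t+1}$ is the point of $[X_{t+1}-\sigma,X_{t+1}+\sigma]$ nearest to $Y_t$. We need the following consequence of its standard energy balance.

*Lemma 3:* Let $Y_0,\dots,Y_\ell$ be obtained in this way from $X_0,\dots,X_\ell$, starting from any $Y_0$ with $|Y_0-X_0|\le\sigma$. Put
$$\Delta=X_\ell-X_0,\qquad \omega=\max_tX_t-\min_tX_t,\qquad S=\sum_{t=0}^{\ell-1}(X_{t+1}-X_t)(Y_t-Y_0).$$
Then $|Y_t-Y_0|\le\omega$ for all $t$, and $S\le\Delta^2$. If $\omega/8\le\sigma\le\omega/4$, then $S\le\Delta^2-\omega^2/16$.

*Proof:* Translate both sequences so that $X_0=0$. An upward move of $Y$ ends at $X_{t+1}-\sigma\le\omega+Y_0$, and downward moves are symmetric. This proves the first claim.

Let $d_t=Y_{t+1}-Y_t$, $E=Y_\ell-Y_0$ and $V=\sum_t|d_t|$. The update rule gives $X_{t+1}d_t=Y_{t+1}d_t+\sigma|d_t|$. Also,
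$$\sum_tY_{t+1}d_t\ge\frac{Y_\ell^2-Y_0^2}{2}=Y_0E+\frac{E^2}{2}.$$
Summing by parts and using $|Y_0|\le\sigma$, we get
$$S=\sum_td_t(\Delta-X_{t+1})\le\Delta E-\frac{E^2}{2}+\sigma|E|-\sigma V.\tag{7}$$
Since $V\ge|E|$, this is at most $\Delta^2/2$.

We also have $V\ge\omega-2\sigma$, because $Y$ stays within $\sigma$ of $X$. Maximizing the other terms of (7) over $E$ gives
$$S\le\tfrac12(|\Delta|+\sigma)^2-\sigma(\omega-2\sigma)\le\Delta^2-\sigma(\omega-3\sigma).$$
For $\omega/8\le\sigma\le\omega/4$, the last product is at least $\omega^2/16$. ■

We return to the theorem. The witness uses only the letters $0,1,2$, so (2) is trivial whenever $hw$ contains another letter. For real $\phi$, let
$$\theta_\phi(a)=\frac{4+\cos(\phi+2\pi a/3)}{12},\qquad f_a(\phi)=\ln\theta_\phi(a)\qquad(a=0,1,2).$$
Writing $\psi=\phi+2\pi a/3$, we have
$$f_a'=-\frac{\sin\psi}{4+\cos\psi},\qquad f_a''=-\frac{1+4\cos\psi}{(4+\cos\psi)^2}.$$
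The three values of $\sin^2\psi$ sum to $3/2$. Hence, for every $\phi$,
$$|f_a'|\le\tfrac13,\qquad|f_a''|\le1,\qquad\max_a|f_a'(\phi)|\ge\tfrac1{5\sqrt2}>0.14.\tag{8}$$

Set
$$L=20k,\qquad J=6+\lceil\log k\rceil,\qquad\eta=\frac1{64LJ},\qquad\sigma_j=\frac{2^j}{32}\quad(0\le j<J).$$
The witness $P$ keeps a real number $X_t$ and its plays $Y^j_t$ of widths $\sigma_j$, all initially zero. After $t$ letters it predicts $\theta_{\phi_t}$, where
$$\phi_t=\eta X_t+\frac\eta J\sum_{j=0}^{J-1}Y^j_t.$$
On seeing $x_{t+1}$, it sets $g_t=f'_{x_{t+1}}(\phi_t)$ and $X_{t+1}=X_t+g_t$, and updates the plays.

Take any window $(h,w)$ over these three letters, where $w$ has order at most $k$ and length $\ell$. There are two cases.

*1. One of the three letters occurs at most $\ell/20$ times, possibly not at all.* Then $H(\tau_w)\le H(\frac1{20},\frac{19}{40},\frac{19}{40})<1.24$. Each letter costs $P$ at least $\log\frac{12}5>1.26$. So $\operatorname{reg}_P(w|h)\ge0.02\,\ell$.

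*2. Each of the three letters occurs more than $\ell/20$ times.* The order condition gives $\ell<L$. Renumber time so that the window begins at $t=0$, and define $\Delta$ and $\omega$ as in Lemma 3. By (8), $\omega\le L/3$. Put $z_t=\phi_t-\phi_0$. By Lemma 3,
$$|z_t|\le2\eta\omega\le\frac1{96J}<0.01.\tag{9}$$

Choose a letter $a$ with $|f_a'(\phi_0)|>0.14$. By (8) and (9), $|g_t|\ge\frac18$ at each occurrence of $a$. Therefore
$$\sum_tg_t^2\ge\frac{\ell}{1280},\qquad\frac18\le\omega\le\frac L3.\tag{10}$$

Let $j$ be the largest integer with $2^j\le8\omega$. Since $1\le8\omega<64k$, we have $0\le j<J$, and also $\omega/8<\sigma_j\le\omega/4$. Apply the last bound of Lemma 3 to this width, and $S\le\Delta^2$ to the others. Together with the identity $\sum_tg_t(X_t-X_0)=\frac12(\Delta^2-\sum_tg_t^2)$, this gives
$$\sum_tg_tz_t\le\frac{3\eta}2\Delta^2-\frac\eta2\sum_tg_t^2-\frac{\eta\,\omega^2}{16J}.\tag{11}$$

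Now compare $P$ with the constant predictor $\theta_{\phi_0+v}$, where $v=\Delta/(2L)$. By Taylor's theorem and (8),
$$f_{x_{t+1}}(\phi_0+v)-f_{x_{t+1}}(\phi_t)\ge g_t(v-z_t)-\tfrac12(v-z_t)^2\ge g_t(v-z_t)-v^2-z_t^2.$$
Sum over the window, and use (9) and (11):
$$\begin{aligned}
\operatorname{reg}_P(w|h)\ln2&\ge v\Delta-Lv^2-4L\eta^2\omega^2-\sum_tg_tz_t\\
&\ge\left(\frac1{4L}-\frac{3\eta}2\right)\Delta^2+\left(\frac\eta{16J}-4L\eta^2\right)\omega^2+\frac\eta2\sum_tg_t^2.
\end{aligned}$$
By the choice of $\eta$, the first coefficient is positive and the second is zero. So (10) gives
$$\operatorname{reg}_P(w|h)\ge\frac{\eta\,\ell}{2560\ln2}=\frac{\ell}{3276800\,kJ\ln2}.$$

In both cases the regret per letter is at least (6). Thus $P$ is a witness for that value, and Theorem 1 completes the proof. ■

The next result shows that the exponent of $k$ in Theorem 3 is optimal.

*Theorem 4:* For all $m\ge2$ and $k\ge2$, $\rho_m(k)\le4m/\lfloor k/2\rfloor$. The same bound holds if all minimal circles are required to have length at most $k$.

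*Proof:* Cut the input into blocks $w_0,w_1,\dots$ of length $n=\lfloor k/2\rfloor$. The predictor $Q$ is uniform on the first block. After a block $v$ it uses Shtarkov's weights, concentrated near the empirical distribution of $v$:
$$Q(w|v)=\frac1{Z(v)}\sqrt{\frac{\hat P(vw)\hat P(w)}{\hat P(v)}}=\frac{\hat P(w)\,2^{-nI(v,w)}}{Z(v)}.$$
Here $Z(v)$ is the normalizing sum, and $I(v,w)=\frac12D(\tau_v\|\tau_{vw})+\frac12D(\tau_w\|\tau_{vw})$.

We first show that $Z(v)\le16^m$. Let $n_a$ and $n'_a$ be the letter counts of $w$ and $v$. The inequality $D(p\|q)\ln2\ge\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$ implies
$$nI(v,w)\ln2\ge\frac14\sum_a\left(\sqrt{n_a}-\sqrt{n'_a}\right)^2.$$
Put $s(i)=i^ie^{-i}/i!$, with $s(0)=1$. The sum of $\hat P(w)$ over the words with counts $(n_a)$ is $\prod_as(n_a)/s(n)$. Stirling's bounds give $1/(e\sqrt i)\le s(i)\le1/\sqrt{2\pi i}$ for $i\ge1$. In particular, a most frequent letter of $w$ has $s(n_a)/s(n)\le2\sqrt m$.

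For each integer $j\ge1$, the terms $s(i)$ with $j\le\sqrt i<j+1$ sum to at most $(2j+1)/(j\sqrt{2\pi})<1.2$. So, for any real $y$,
$$\sum_{i\ge0}s(i)e^{-(\sqrt i-y)^2/4}\le1+1.2\Big(1+2\sum_{j\ge0}e^{-j^2/4}\Big)<9.$$
Choose a most frequent letter in $m$ ways, and sum freely over the other $m-1$ counts. This gives $Z(v)\le2m^{3/2}9^{m-1}\le16^m$.

Now add the regrets of the windows $w_{i-1}w_i$ for $1\le i\le T$. Each block except the two end blocks is counted twice, and the factors $\hat P(w)/\hat P(v)$ telescope. With $n$ and $m$ fixed, the total is
$$2\sum_{i=1}^{T}\log Z(w_{i-1})+O(1)\le8mT+O(1),$$
uniformly in the input. Hence every input has one such window, of length $2n\le k$, with regret per letter at most $4m/n+O(1/T)$. Apply Lemma 1, with $W$ the set of words of length at most $k$, and let $T\to\infty$. ■

*Corollary 3:* For each fixed $m\ge3$, as $k\to\infty$,
$$\rho_m(k)=k^{-1+o(1)},\qquad\frac{\rho_m(k)}{\kappa_m(k)}=\Omega\!\left(\frac k{\log k}\right).$$
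As $R\to0$, the least order of a machine with redundancy at most $R$ is $\Theta(R^{-1/2})$ for two letters. For fixed $m\ge3$ it is $\Omega(1/(R\log(1/R)))$ and $O(1/R)$.

*Proof:* Combine Corollary 1, Lemma 2 and Theorems 3 and 4. ■

## IV. Further research

For fixed $m\ge3$, Theorems 3 and 4 differ by a factor of order $\log k$, and we have not determined which end is closer to the truth. In our proof the factor is the number of play operators, one for each scale at which the input can reverse its direction. By Theorem 1, any stronger lower bound can be proved by exhibiting a better witness. The constant in (6) was not optimized, and the separation from the radius that we prove appears only for large $k$.

The machines of Lemma 1 may be very large. Theorem 2 shows that the binary sewing sought in [6] exists and approaches the gap bound. It does not settle the conjecture there that such machines can also be optimal for their number of states.

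First-order Markov predictors of binary sequences form a two-parameter family, which also contains closed curves. It is natural to ask whether competing with that class leads to the obstruction of Theorem 3 already on two letters.

## References

[1] R. Dar and M. Feder. Finite-memory prediction as well as the empirical mean. arXiv:1102.2836, 2011.

[2] A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8:109–113, 1979.

[3] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103:1–26, 2016.

[4] C. Guzmán, N. A. Mehta and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

[5] A. Ingber and M. Feder. Prediction of individual sequences using universal deterministic finite state machines. In *IEEE International Symposium on Information Theory*, 2006.

[6] A. Ingber and M. Feder. Non-asymptotic design of finite state universal predictors for individual sequences. In *Data Compression Conference*, 2006.

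[7] M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[8] E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50(7):1506–1523, 2004.

[9] D. Rajwan and M. Feder. Universal finite memory machines for coding binary sequences. In *Data Compression Conference*, pages 113–122, 2000.

[10] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.
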